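\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Exact Identifiability of Dynamic Tensor Recommender Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic tensor recommender system forecasts unobserved user--item--context combinations from a low-rank factorization whose coefficients are unknown functions of time. A basic question is which of these forecasts the data determine. For static factorizations of general rank, no efficient combinatorial criterion is known, even for matrices. In this article, we show that irregular observation times make the question exactly solvable. We allow any order, any rank $r\ge2$ and any observation pattern, with unknown trends in an analytic function space of dimension at least $r$. The sign of one explicit integer decides whether no unobserved combination can be forecast, the trends are determined up to finitely many choices, or the trends are unique. In the last case, a deterministic polynomial-time algorithm returns exactly the combinations whose trajectories are almost surely unique. This holds for user--item matrices with real factors, and for tensors of every order with positive factors. For tensors with factors of both signs it holds under a parity condition, and we prove that the unrestricted problem is coNP-hard. The identified combinations are precisely those that admit valid forecast intervals shrinking with the noise level.

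\vskip 0.1in
\noindent{\bf Keywords}: Dynamic recommender systems, Identifiability, Irregular observation times, Matroid union, Tensor completion
\end{abstract}

\section{Introduction}

Ratings and sales are recorded for a small and uneven fraction of all combinations of users, items and contexts, and every record carries a time stamp. Zhang, Bi, Tang and Qu (2020) model such data by a canonical polyadic (CP) factorization with time-varying coefficients. They expand the coefficients in a finite basis, allow the records to arrive at arbitrary times, and use the fitted model to forecast combinations that have never been observed.

However, a fitted model returns a forecast whether or not the data determine it. Zhang et al.\ address identifiability through a rank condition of the type introduced by Kruskal (1977), and then assume it in their asymptotic theory. Such a condition concerns the factors and does not involve the observation pattern, although 99.9\% of the entries are missing in their application. Three difficulties arise once the pattern is taken into account. First, a combination may be recorded only once, so that its trajectory cannot be interpolated. Second, the trends must be learned from the same records as the factors. Third, a Jacobian of full rank leaves open the existence of a distant second solution with different forecasts.

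The corresponding static problem has been studied extensively. Rank-one completion reduces to linear algebra on magnitudes and signs (Kahle et al., 2017; Gomez-Leos and L\'opez, 2024), and finite completability of rank-two matrices has a combinatorial description (Bernstein, 2017). For general rank, the available tools include randomized algebraic tests (Singer and Cucuringu, 2010; Kir\'aly et al., 2015), counting conditions (Ashraphijuo and Wang, 2017), sufficient conditions from rigidity theory (Cruickshank et al., 2023), and thresholds for uniformly random patterns (Hamaguchi and Tanigawa, 2024). S{\o}rensen and De Lathauwer (2019) and Kanatsoulis et al.\ (2020) give sufficient conditions when entire fibers are observed. In another direction, Sontag (2002) and Gesmundo et al.\ (2025) bound the number of generic measurements needed for identification when all measurements range over one family. This excludes recommender data, where each measurement is confined to a prescribed combination. To our knowledge, no earlier result gives an efficient necessary and sufficient criterion for unique completion from arbitrary patterns in general rank.

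In this article, we obtain such a criterion for the dynamic model. It uses only the number of records of each combination. The time stamps are what make this possible: each record weights the $r$ components differently, and this reduces the rank-$r$ problem to the combinatorics of rank one.

The article has two main contributions. First, we compute the dimension of the model for every pattern and derive a trichotomy, governed by an integer that we call the surplus. When the surplus is negative, not one unobserved combination can be forecast. When it is zero, the trends are determined up to finitely many choices. When it is positive, they are unique.

Second, for positive surplus we determine which trajectories are unique. A trajectory can be pinned down by an overdetermined group of records, or by $r$ records that form a linear system. We prove that, for matrices and for positive factors, there is no other mechanism. Whenever these two rules stop, we construct a second real solution that changes all remaining trajectories at once. For tensors with factors of both signs, we show that a parity obstruction makes the exact problem coNP-hard.

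Several ideas come from other fields. The dimension formula is an analogue of the theorem of Tay (1984) on body--bar frameworks, whose global version is due to Connelly et al.\ (2013). Our analysis of completely observed trajectories is a standard use of the trisecant lemma; see Ballico et al.\ (2013) for the link with tensors. The dimension count in Lemma~\ref{lem:agree} follows the idea of Sontag (2002) and Gesmundo et al.\ (2025). The principle that a square sparse system with a single complex solution is essentially linear is due to Esterov and Gusev (2015). We need real, positive solutions of underdetermined systems whose coefficients lie on a curve, and we prove the required statement directly. That proof adapts the classical linearity of contact loci, which also underlies the work of Furukawa and Ito (2021) on toric varieties.

Section 2 fixes notation. Section 3 describes the criterion and its implementation, and Section 4 states the theorems. Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the Appendix.

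\section{Notation and Background}

Consider a tensor of order $d\ge2$ with index set $\I=[n_1]\times\cdots\times[n_d]$. We call an element $\omega=(i_1,\ldots,i_d)$ of $\I$ a \emph{cell}, and the $n=n_1+\cdots+n_d$ users, items and contexts \emph{subjects}. Let $a_\omega\in\{0,1\}^n$ indicate the $d$ subjects of $\omega$. For $p\in\R^n$ write $p^a=\prod_ip_i^{a_i}$, so that $(p^{a_\omega})_{\omega\in\I}$ is a rank-one tensor. The symbol $\odot$ denotes the entrywise product.

For $S\subseteq\I$, let $\rho(S)$ and $\rho_2(S)$ be the ranks of $\{a_\omega:\omega\in S\}$ over $\mathbb{Q}$ and over $\mathbb{F}_2$. The nullity $\nu(S)=|S|-\rho(S)$ is nondecreasing in $S$. When $d=2$, the cells are edges of a bipartite graph, and both ranks equal $n$ minus the number of connected components.

We treat a \emph{positive model}, whose factors have positive entries, and a \emph{signed model}, whose factors are arbitrary real vectors. In the positive model, $\langle S\rangle$ denotes the set of integer vectors in the rational span of $\{a_\omega:\omega\in S\}$. In the signed model, we also require that they lie in the $\mathbb{F}_2$-span after reduction modulo 2. Let $z\in\R^n$ have nonzero entries, positive ones in the positive model. Considering $\log|z|$ and the signs of $z$ separately gives
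\begin{equation}\label{eq:span}
z^{a_\omega}=1\ \text{ for all }\omega\in S\quad\Longrightarrow\quad z^a=1\ \text{ for all }a\in\langle S\rangle .
\end{equation}
The two definitions of $\langle S\rangle$ coincide if $\rho_2(S)=\rho(S)$. Indeed, the integer vectors in the rational span form a lattice of rank $\rho(S)$, whose reduction modulo 2 contains the $\mathbb{F}_2$-span.

We use three known results.

\begin{itemize}
\item[(T1)] (Rado, 1942; see Oxley, 2011, Section 11.2.) Let $\mathcal{R}_1,\ldots,\mathcal{R}_k$ be nonempty sets of vectors spanning subspaces $W_1,\ldots,W_k$. The largest rank of a family with $m_i$ members from each $\mathcal{R}_i$ is
$\min_{S\subseteq[k]}\{\dim\sum_{i\in S}W_i+\sum_{i\notin S}m_i\}$.

\item[(T2)] (Generalized trisecant lemma; Chiantini and Ciliberto, 2002, Proposition 2.6; see also Ranestad et al., 2024, Theorem 1.1.) Let $X\subseteq\mathbb{P}^{k-1}_{\mathbb{C}}$ be an irreducible projective variety not contained in a hyperplane. If $r+\dim X<k$, the span of $r$ general points of $X$ meets $X$ only in those points.

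\item[(T3)] (Schrijver, 2000.) The minimizers of a submodular function are closed under union and intersection. The smallest and the largest minimizer can be computed in deterministic polynomial time from an evaluation oracle.
\end{itemize}

\section{The Proposed Criterion}

\subsection{General Methodology}

Let $\V$ be an $M$-dimensional space of functions of time. The parameter $\theta=(p_1,h_1,\ldots,p_r,h_r)$ consists of factors $p_j\in\R^n$ and trends $h_j\in\V$. The mean trajectory of a cell is
\begin{equation}\label{eq:model}
f_\omega(\theta)=\sum_{j=1}^r p_j^{a_\omega}h_j\in\V .
\end{equation}
This is the individual-level model of Zhang et al.\ (2020); a subgroup term is added in Corollary~\ref{cor:group}. We write $f_S=(f_\omega)_{\omega\in S}$ and $\Theta=(\R^n\times\V)^r$. The positive model restricts the entries of the $p_j$ and leaves the trends free.

A \emph{design} assigns a number $m_\omega\ge0$ of records to each cell. Put $m(S)=\sum_{\omega\in S}m_\omega$, $\Omega=\{\omega:m_\omega>0\}$ and $N=m(\Omega)$. Record $e$ belongs to cell $\omega(e)$ and is taken at time $t_e$. With $t=(t_1,\ldots,t_N)$, the mean of the data is
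\[
F_t(\theta)=\big(f_{\omega(e)}(\theta)(t_e)\big)_{e=1}^N .
\]
A \emph{competitor} of $\theta$ is any parameter $\theta'$ of the model with $F_t(\theta')=F_t(\theta)$.

A cell $\omega$ is \emph{identified} if, for almost all $(\theta,t)$, every competitor has $f_\omega(\theta')=f_\omega(\theta)$. It is \emph{finitely identified} if the competitors almost surely give finitely many trajectories. The trends are identified if, almost surely, every competitor has the same trends up to order and scale. They are finitely identified if the trends of all competitors almost surely lie on finitely many lines through the origin.

\subsection{Parameter Counts}

Define the submodular function
\[
\psi(S)=r\rho(S)-m(S),
\]
which compares the number of factor parameters that $S$ can detect with its number of records. Let
\begin{align*}
R_0&=\min\Big\{\sum_{\omega}\min(m_\omega,M),\ \ r(M-r)+\sum_{\omega}\min(m_\omega,r)\Big\},\\
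R_1&=r(M-1)+N+\min_{S\subseteq\Omega}\psi(S),
\end{align*}
and call $\Delta=R_0-R_1$ the \emph{surplus} of the design. Informally, $R_0$ counts the independent records when every cell has its own free loadings on $r$ common trends. The count $R_1$ adds the $r(M-1)$ trend parameters to the number of records that would be independent in model (\ref{eq:model}) with known trends.

If no cell has more than $r$ records, then $R_0=N$. In that case, $\Delta>0$ says that some set $S$ of cells carries more than $r\{\rho(S)+M-1\}$ records.

\subsection{Implementation}

For a design with $\Delta>0$, the following algorithm enlarges a set $Z$ of observed cells whose trajectories are known to be unique.

\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Identification Algorithm}
\begin{itemize}
\item[1.] (Initialization) Set $Z=\emptyset$.
\item[2.] (Surplus update) Replace $Z$ by the smallest minimizer of $\psi$ among the sets $S$ with $Z\subseteq S\subseteq\Omega$.
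\item[3.] (Linear update) Divide $\Omega\setminus Z$ into classes, placing $\omega$ and $\omega'$ together when $a_\omega-a_{\omega'}\in\langle Z\rangle$. If some class carries at least $r$ records, add it to $Z$ and return to step 2.
\item[4.] (Output) Return $Z$, which represents the set $\bar Z=\{\omega\in\I:a_\omega\in\langle Z\rangle\}$.
\end{itemize}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Step 2 is executed at most $|\Omega|+1$ times. By (T3) and Gaussian elimination, computing $\Delta$, running the algorithm and testing membership in $\bar Z$ all take deterministic polynomial time.

\section{Theoretical Properties}

All results are stated under the following conditions.

\begin{itemize}
\item[(C1)] The elements of $\V$ are real analytic on an open interval $\mathbb{J}$. Records are taken in an open subinterval $\T$, and $2\le r\le M$.
\item[(C2)] ``Almost surely'' refers to Lebesgue measure on the pairs $(\theta,t)$ with $t\in\T^N$.
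\end{itemize}

Condition (C1) covers polynomial, trigonometric and exponential bases and their products. The interval $\mathbb{J}$ may include the forecast horizon. The inequality $r\le M$ is what allows the trends to be linearly independent. Under (C2), almost sure statements hold for every joint density of factors, trends and times. No assumption is made on the design.

\begin{theorem}\label{thm:local}
In either model, the Jacobian of $F_t$ almost surely has rank $\min(R_0,R_1)$. Moreover:
\begin{itemize}
\item[(i)] If $\Delta<0$, then almost surely the competitors give a continuum of trend directions, and a continuum of trajectories at every unobserved cell.
\item[(ii)] If $\Delta\ge0$, the trends are finitely identified. A cell $\omega$ is finitely identified if and only if $a_\omega$ lies in the rational span of $\{a_{\omega'}:\omega'\in C^+\}$, where $C^+$ is the largest minimizer of $\psi$ over subsets of $\Omega$.
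\item[(iii)] If $\Delta>0$, the trends are identified.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:local} decides finite identifiability of every unobserved cell in every design. It also shows that learning the trends is a collective task. Nothing can be forecast for a new combination until the surplus reaches zero, and a surplus of one anywhere in the data fixes all $r$ trends. The next theorem is our main result.

\begin{theorem}\label{thm:global}
Suppose that $\Delta>0$, and let $Z$ be the output of the algorithm.
\begin{itemize}
\item[(i)] Almost surely, every competitor satisfies, after one relabeling of its components,
\[
(p_j')^{a_\omega}h_j'=p_j^{a_\omega}h_j\qquad\text{for all }\omega\in\bar Z\text{ and }j=1,\ldots,r.
\]
\item[(ii)] Consider the positive model, or the signed model with $\rho_2(Z)=\rho(Z)$. There is a nonempty open set of pairs $(\theta,t)$ for which a single competitor has $f_\omega(\theta')\ne f_\omega(\theta)$ at every $\omega\notin\bar Z$.
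\end{itemize}
Consequently, $\bar Z$ is exactly the set of identified cells in the positive model of any order, in the signed model with $d=2$, and in the signed model of any order when $\rho_2(Z)=\rho(Z)$.
\end{theorem}

The parity condition in part (ii) can be checked from the output. The following theorem shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficient criterion can dispense with such a condition.

\begin{theorem}\label{thm:hard}
In the signed model with $d=3$ and $r=M=2$, it is coNP-hard to decide whether a given cell is identified. This holds for every $\V$ satisfying (C1), and even for designs with $\Delta>0$.
\end{theorem}

We record three consequences. For the first, view a design with $d=2$ as a multigraph on the $n$ users and items, with one edge for each record.

\begin{corollary}\label{cor:graph}
Let $d=2$. If the multigraph is $2r$-edge-connected and $R_0>r(n+M-2)$, then every cell is identified in either model.
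\end{corollary}

The number $r(n+M-2)$ counts the free parameters, and $R_0=N$ when each pair is rated at most once. In static completion with $r\ge2$, no amount of edge connectivity suffices, since two large blocks that share a single user can be transformed separately.

\begin{corollary}\label{cor:interval}
Suppose that the data are $F_t(\theta)+\sigma\varepsilon$, where $\varepsilon$ is centered Gaussian with covariance $\Sigma$, and where $\sigma$ and the positive definite matrix $\Sigma$ are known. Call an interval for $f_\omega(\theta)(t^*)$, $t^*\in\mathbb{J}$, valid if its coverage is at least $1-\eta$ at every $\theta$, where $0<\eta<1/2$.
\begin{itemize}
\item[(i)] If $\omega$ is identified, there is a valid interval whose length is $O_p(\sigma)$ as $\sigma\to0$, for almost all $(\theta,t)$.
\item[(ii)] Otherwise, for all $(\theta,t)$ in a set of positive measure and all $t^*$ outside a discrete set, every valid interval has length at least $c$ with probability at least $1-2\eta$. Here $c>0$ does not depend on $\sigma$.
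\end{itemize}
\end{corollary}

Corollary~\ref{cor:interval} allows arbitrary intra-cluster correlation. The last consequence concerns the cold-start problem. Add to (\ref{eq:model}) a subgroup term $q^{a_\omega}g$, where $g\in\V$ and $q\in\R^n$ is constant on each given subgroup of subjects.

\begin{corollary}\label{cor:group}
Let $r+1\le M$. Suppose that the signed model of rank $r+1$ has $\Delta>0$ and output $\bar Z$. For every fixed $q$ with nonzero entries, and almost all values of the other parameters and the times, the subgroup model determines all trajectories in $\bar Z$. If two cells of $\bar Z$ have the same subgroup labels, it also determines the subgroup term at every cell that shares its labels with a cell of $\bar Z$, including cells of subjects with no records.
\end{corollary}

\section{Illustrative Examples}

\noindent\textbf{Users and items.} When $d=2$, the set $Z$ divides the subjects into connected components, and $\bar Z$ consists of the cells whose user and item lie in the same component. A class in step 3 consists of the observed cells that join the users of one component to the items of another. For instance, a new user joins a component after giving $r$ ratings to its items.

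\medskip
\noindent\textbf{Two markets.} Suppose that two markets are each identified from their own records, and that $k$ further records join them. If $k<r$, no unobserved cross-market trajectory is finitely identified. If $k>r$, all are identified. If $k=r$, all are finitely identified, but they are unique only when the users of all $k$ records belong to the same market. Thus uniqueness depends on the direction of the records, which a parameter count does not see.

For $r=2$ this can be checked by hand. Let $z_1,z_2$ be the unknown relative scales of the two components across the markets, with true value $(1,1)$. Two records in the same direction give two linear equations. Two records in opposite directions give
\[
c_1z_1+c_2z_2=c_1+c_2,\qquad c_1'/z_1+c_2'/z_2=c_1'+c_2' .
\]
These reduce to a quadratic equation with one real root, and hence generically with a second one.

\medskip
\noindent\textbf{Zero surplus.} Take the signed model with $d=r=M=2$ and two records in each observed cell. If $\Omega$ is a cycle of length four or six, then $\Delta=0$. The data determine the projective line through the two rank-one components. For the four-cycle, the rank-one tensors form a quadric, which this line meets only in those components, so the trends are identified. For the six-cycle they form a cubic, and the third real intersection point gives other trends. Both behaviors therefore occur at zero surplus.

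\section{Discussion}

We have shown that irregular time stamps turn the identifiability of a low-rank tensor into a question about the ranks of sets of cells. The resulting criterion can be evaluated before any model is fitted. It separates the forecasts that the data determine from those that depend on the penalty or on the starting value.

Three limitations remain. First, at $\Delta=0$ we decide finite identifiability but not uniqueness. This case is a narrow one, since a single record in any finitely identified, unobserved cell raises the surplus to one.

Second, splines with interior knots are not analytic. The bound $\min(R_0,R_1)$ on the rank of the Jacobian holds for any space of dimension $M\ge r$ and any times, so it still gives a necessary condition. For splines of degree at least $r-1$, our sufficient conditions apply to the records in one knot interval, such as the last one, from which forecasts are extrapolated. An exact criterion for general splines, for season-specific subgroup trends, or for $M<r$ is open. The case $M=1$ is static tensor completion.

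Third, the algorithm certifies uniqueness but does not compute the factors, and Corollary~\ref{cor:interval} concerns small noise in a fixed design. Efficient estimation and sharp error bounds on the identified cells are natural next questions.

\appendix
\section{Proofs}

We use standard facts on semialgebraic dimension and stratification (Bochnak et al., 1998). The identifiability events are semialgebraic in $\theta$ and in the values of a basis of $\V$ at the times $t_e$. They are therefore measurable, and Fubini's theorem applies. We also use that a nonzero analytic function on a connected open set vanishes only on a null set. In particular, evaluations at points of $\T$ span the dual of $\V$.

Let $D(S)$ be the maximal rank of $df_S$. Let $\Theta^\circ$ be the set of parameters whose factors have no zero entry, whose trends are linearly independent, and at which $\rank df_S=D(S)$ for all $S$. Its complement is a proper algebraic set. The function $D$ is submodular, because it is the dimension of a sum of row spaces at any point of $\Theta^\circ$. Put $\Psi(S)=D(S)-m(S)$.

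\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:fiber}
Fix $t$ and a proper algebraic set $B\subset\Theta$. For almost all $\theta$, the competitors outside $B$ are dense among all competitors.
\end{lemma}

\begin{proof}
Let $P=\dim\Theta$, and let $R$ be the maximal rank of $dF_t$. The image of the set where the rank is below $R$ has dimension less than $R$. The set of values $y$ with $\dim\{B\cap F_t^{-1}(y)\}\ge P-R$ also has dimension less than $R$, since $\dim B<P$. The preimage of these two semialgebraic sets has empty interior and is therefore null. Every other nonempty fiber is a manifold of pure dimension $P-R$ that meets $B$ in smaller dimension. The positive model is an open subset of $\Theta$, so the conclusion holds there too.
\end{proof}

Lemma~\ref{lem:fiber} yields the usual Jacobian test. Let $g$ be either $f_\omega$ or the map to the trend directions $([h_1],\ldots,[h_r])$. If $(F_t,g)$ has the same generic rank as $F_t$, then $g$ is locally constant on a dense semialgebraic part of almost every fiber, which has finitely many components. This gives finite identifiability. If the generic rank is larger, then $g$ takes a continuum of values on the fiber, arbitrarily near $\theta$.

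\begin{lemma}\label{lem:full}
Let $D_0(S)=\min\{M|S|,\,r(M-r+|S|)\}$ and $D_1(S)=r\{M-1+\rho(S)\}$.
\begin{itemize}
\item[(a)] We have $D(S)=\min\{D_0(S),D_1(S)\}$. Also, $D_1(S)\le D_0(S)$ if and only if $\nu(S)\ge r-1$, and $D_1(S)<D_0(S)$ if and only if $\nu(S)\ge r$.
\item[(b)] Let $\nu(S)\ge r$. For almost all $\theta$, every $\theta'\in\Theta^\circ$ with $f_S(\theta')=f_S(\theta)$ can be relabeled and rescaled so that
\begin{equation}\label{eq:normal}
h_j'=h_j,\qquad p_j'=p_j\odot z_j,\qquad z_j^{a_\omega}=1\quad(\omega\in S,\ j=1,\ldots,r).
\end{equation}
In the positive model, the vectors $z_j$ are positive.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f_S=\sum_jw_j\otimes h_j$ with $w_j=(p_j^{a_\omega})_{\omega\in S}$, and let $U$ be the span of the $w_j$. Distinct monomials are linearly independent, so a generic $w_j$ avoids any given proper subspace of $\R^S$.

(a) If $|S|\le r$, then generically $U=\R^S$. Hence $D(S)=M|S|=D_0(S)\le D_1(S)$.

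If $|S|>r$, the image of $df_S$ is $U\otimes\V+\sum_jT_j\otimes h_j$. Here $T_j$ is the image of the differential of $p_j\mapsto w_j$; it has dimension $\rho(S)$ and contains $w_j$. Adding the other $r-1$ generic vectors gives $\dim(T_j+U)=\min\{|S|,\rho(S)+r-1\}$. The $h_j$ are independent, so the sum is direct modulo $U\otimes\V$. Therefore
\[
D(S)=rM+r\big[\min\{|S|,\rho(S)+r-1\}-r\big]=\min\{D_0(S),D_1(S)\}.
\]
Finally, $r(M-r+|S|)-D_1(S)=r\{\nu(S)-r+1\}$. If $\nu(S)\ge r-1$, then $|S|\ge r$ and $D_0(S)=r(M-r+|S|)$. The two equivalences follow.

(b) The closure of the set of points $[(p^{a_\omega})_{\omega\in S}]$, with $p$ complex, is an irreducible variety of dimension $\rho(S)-1$ that lies in no hyperplane. By (T2), it meets $\mathbb{P}(U)$ only in $[w_1],\ldots,[w_r]$, for almost all $\theta$. The matrix $f_S(\theta')=f_S(\theta)$ has rank $r$, so the $w_j'$ form a basis of $U$. After relabeling, $w_j'=\lambda_jw_j$ and $h_j=\lambda_jh_j'$, with $\lambda_j>0$ in the positive model. Dividing the first-mode entries of $p_j'$ by $\lambda_j$ and multiplying $h_j'$ by $\lambda_j$ gives (\ref{eq:normal}).
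\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Fix $\theta\in\Theta^\circ$. As $\tau$ ranges over $\T$, the gradients of $f_\omega(\theta)(\tau)$ span the row space of $df_\omega$. By (T1), the largest rank of $dF_t$ over $t$ is $N+\min_S\Psi(S)$. By analyticity, this is the rank almost surely. Since
\begin{equation}\label{eq:mins}
N+\min_S\{D_0(S)-m(S)\}=R_0,\qquad N+\min_S\{D_1(S)-m(S)\}=R_1,
\end{equation}
it equals $\min(R_0,R_1)$. These minima are the same over subsets of $\I$ as over subsets of $\Omega$.

Next consider the trend directions, a map of rank $r(M-1)$. Rescaling a trend has the same effect as rescaling its factor. Hence, on the kernel of the differential of this map, $dF_t$ has the rank of its block of $p$-derivatives. The rows of that block available to a cell $\omega$ span the direct sum over $j$ of the lines through $a_\omega\odot p_j^{-1}$. By (T1), the block almost surely has rank $N+\min\psi$. The joint map therefore has rank $R_1$, and the trends are finitely identified exactly when $\Delta\ge0$.

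The map $(F_t,f_\omega)$ has the generic rank of the design with $M$ additional records at $\omega$. By the rank formula, $\omega$ is finitely identified if and only if it belongs to some minimizer of $\Psi$ over subsets of $\I$.

If $\Delta<0$, every minimizer $S$ has $D(S)=D_0(S)$ by (\ref{eq:mins}). Deleting an unobserved cell from $S$ would lower $D_0$ without changing $m$, so $S\subseteq\Omega$. This proves (i).

If $\Delta\ge0$, every minimizer of $\psi$ minimizes $\Psi$ and has $D_1\le D_0$, so its nullity is at least $r-1$. The largest minimizer of $\Psi$ contains it, so that set also has $D=D_1$ and minimizes $\psi$. Thus $\Psi$ and $\psi$ have the same largest minimizer in $\I$. If $S\subseteq\I$ minimizes $\psi$, then so does $S\cap\Omega$, with the same rank. Conversely, adding cells in the rational span of a minimizer gives a minimizer. The largest minimizer in $\I$ therefore consists of the cells in the rational span of $C^+$. This proves (ii).

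Part (iii) follows from Theorem~\ref{thm:global}(i), whose proof shows that $\bar Z$ is nonempty. \qed

\subsection{Proof of Theorem~\ref{thm:global}(i)}

The \emph{agreement set} of a competitor is $A=\{\omega\in\Omega:f_\omega(\theta')=f_\omega(\theta)\}$.

\begin{lemma}\label{lem:agree}
Almost surely, the agreement set of every competitor in $\Theta^\circ$ satisfies $\Psi(A)\le\Psi(S)$ whenever $A\subseteq S\subseteq\Omega$.
\end{lemma}

\begin{proof}
Fix $\theta$ and sets $A\subseteq S$ with $m(S\setminus A)>D(S)-D(A)=:k$. The set $\{\theta'\in\Theta^\circ:f_A(\theta')=f_A(\theta)\}$ is a manifold on which $f_S$ has constant rank $k$. Its image under $f_S$ is thus a countable union of $k$-dimensional manifolds.

Suppose that a competitor in $\Theta^\circ$ has agreement set $A$. For each record with $\omega(e)\in S\setminus A$, the time $t_e$ is a zero of the nonzero analytic function $f_{\omega(e)}(\theta')-f_{\omega(e)}(\theta)$. It is therefore a simple zero of that function or of one of its derivatives. By the implicit function theorem, each set
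\[
\{(\phi,\tau)\in\V\times\T:\ \phi^{(l)}(\tau)=0\ne\phi^{(l+1)}(\tau)\},\qquad l\ge0,
\]
is a countable union of graphs of smooth functions of $\phi$. Hence the vector of these $m(S\setminus A)$ times lies in a countable union of smooth images of $k$-dimensional manifolds. This is a null set, and there are finitely many pairs $(A,S)$.
\end{proof}

Work outside the null sets of Lemmas \ref{lem:fiber}--\ref{lem:agree}. Assume also that the matrix $(p_j^{a_{\omega(e)}}h_j(t_e))_{e,j}$ is nonsingular for every choice of $r$ records, which holds almost surely. Let $\theta'\in\Theta^\circ$ be a competitor with agreement set $A$. We show that $Z\subseteq A$ throughout the algorithm.

Suppose that $Z\subseteq A$, and let $Z'$ be the smallest minimizer of $\Psi$ among the sets between $Z$ and $\Omega$. Submodularity and Lemma~\ref{lem:agree} give
\[
\Psi(A\cap Z')\le\Psi(Z')+\Psi(A)-\Psi(A\cup Z')\le\Psi(Z').
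\]
Since $A\cap Z'$ contains $Z$, minimality implies $Z'\subseteq A$.

Because $\Delta>0$, (\ref{eq:mins}) shows that $\Psi$ and $\psi$ have the same minimizers, and that these have $D_1<D_0$. The first surplus update therefore produces a set $C\subseteq A$ with $\nu(C)\ge r$. On supersets of $C$ we have $\Psi=\psi+r(M-1)$, so all later surplus updates also stay within $A$.

Apply Lemma~\ref{lem:full}(b) to $C$. For every cell we then have
\begin{equation}\label{eq:diff}
f_\omega(\theta')-f_\omega(\theta)=\sum_{j=1}^rp_j^{a_\omega}(z_j^{a_\omega}-1)h_j .
\end{equation}
This vanishes exactly when $z_j^{a_\omega}=1$ for all $j$.

Now consider a class added in a linear update. By (\ref{eq:span}), $z_j^{a_\omega}$ has a common value $\zeta_j$ on the class. Any $r$ of its records give the nonsingular system $\sum_jp_j^{a_{\omega(e)}}h_j(t_e)(\zeta_j-1)=0$. Hence every $\zeta_j$ equals one, and the class lies in $A$.

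The final set $Z$ thus lies in $A$, and (\ref{eq:span}) gives $z_j^{a_\omega}=1$ on $\bar Z$. This is the assertion for competitors in $\Theta^\circ$. The assertion is a closed condition on $\theta'$, so Lemma~\ref{lem:fiber} extends it to all competitors. \qed

\subsection{The independence lemma}

The next lemma is the main step toward a second solution. Let $\cA$ be a finite set of \emph{distinct} nonzero linear forms on $\R^k$ with rational coefficients. For $x=(x_1,\ldots,x_r)\in(\R^k)^r$, define $\delta_\alpha=\delta_\alpha(x)\in\R^r$ by $\delta_{\alpha j}=\exp\{\alpha(x_j)\}-1$, and put
\[
W_\alpha(x)=\big\{\alpha\otimes\{\gamma\odot(\one+\delta_\alpha)\}:\ \gamma\in\R^r,\ \gamma\perp\delta_\alpha\big\}.
\]
When $\delta_\alpha\neq0$, this is the row space of the differential of $x\mapsto[\delta_\alpha(x)]\in\mathbb{P}^{r-1}$.

\begin{lemma}\label{lem:key}
Let the nonnegative integers $m_\alpha$ satisfy $m_\alpha\le r-1$ and $m(\cS)\le r\rank\cS$ for all $\cS\subseteq\cA$. Then, for almost all $x$,
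\[
\dim\sum_{\alpha\in\cS}W_\alpha(x)\ge m(\cS)\qquad\text{for all }\cS\subseteq\cA .
\]
\end{lemma}

\begin{proof}
By analyticity, the dimension on the left almost everywhere equals its maximum $E(\cS)$ over the points with all $\delta_\alpha\ne0$. Fix $x$ such that every $\delta_{\alpha j}$ is nonzero, all these maxima are attained at both $x$ and $-x$, and $x$ lies in no proper rational subspace of $(\R^k)^r$. Direct substitution gives
\[
W_\alpha(-x)=\alpha\otimes\delta_\alpha(x)^\perp .
\]

Suppose that the conclusion fails. Decrease $m$ to a coordinatewise minimal vector for which it still fails, and let $\cS$ be its support. Then $E(\cS)<m(\cS)$. The forms in $\cS$ are linearly dependent, since otherwise $E(\cS)=(r-1)|\cS|\ge m(\cS)$. Let
\[
L=\{(\alpha(\xi))_{\alpha\in\cS}:\xi\in\R^k\},\qquad v=(\alpha(x_j))_{\alpha\in\cS,\,j\le r}\in L^r .
\]

\emph{Step 1: two minimal dependencies.} For each $\alpha\in\cS$, choose $m_\alpha$ generic vectors $\gamma_{\alpha l}\perp\delta_\alpha$. By (T1) and the minimality of $m$, each of the families
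\[
\big(\alpha\otimes\{\gamma_{\alpha l}\odot(\one+\delta_\alpha)\}\big)_{\alpha,l}
\qquad\text{and}\qquad
(\alpha\otimes\gamma_{\alpha l})_{\alpha,l}
\]
is minimally dependent. For the second family we use the spaces $W_\alpha(-x)$. Rescale the $\gamma_{\alpha l}$ by nonzero numbers so that the first family sums to zero, and set $\gamma_\alpha=\sum_l\gamma_{\alpha l}$. Then
\begin{equation}\label{eq:stress}
\sum_{\alpha\in\cS}\alpha\otimes\{\gamma_\alpha\odot(\one+\delta_\alpha)\}=0 .
\end{equation}
Each element of the space $B=\{b\in\R^{\cS}:\sum_\alpha b_\alpha\,\alpha\otimes\gamma_\alpha=0\}$ gives a dependency of the second family. Hence $\dim B\le1$, and a nonzero element of $B$ has no zero entry.

\emph{Step 2: the fiber is parametrized by a line.} For $v'\in L^r$ near $v$, put $\delta'_{\alpha j}=\exp(v'_{\alpha j})-1$ and $\pi(v')=([\delta'_\alpha])_{\alpha\in\cS}$. The map $\pi$ has constant rank $E(\cS)<m(\cS)\le\dim L^r$ near $v$. Its local fiber through $v$ is therefore a connected manifold of positive dimension. On this fiber, $\delta'_\alpha=\delta_\alpha/u_\alpha$ for a vector $u\in\R^{\cS}$ near $\one$, and $v'\mapsto u$ is continuous and injective.

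Consider
\[
\Phi(v')=\sum_{\alpha\in\cS}\frac{\delta_{\alpha1}}{\delta'_{\alpha1}}\,\gamma_\alpha^{\top}\delta'_\alpha ,
\]
which is a smooth function of $\pi(v')$. At a point of the fiber we have $\gamma_\alpha^\top\delta_\alpha'=0$, and so
\[
d\Phi=\sum_{\alpha,j}\gamma_{\alpha j}(u_\alpha+\delta_{\alpha j})\,dv'_{\alpha j}.
\]
By (\ref{eq:stress}), this vanishes on $L^r$ when $u=\one$. By the constant rank theorem, the image of $d\pi$ is the same at all points of the local fiber, so $d\Phi$ vanishes at all of them. Subtracting (\ref{eq:stress}) gives $u-\one\in B$.

It follows that $B=\R b$ for a vector $b$ with no zero entry, and that the fiber contains the points with $u=\one+sb$ for all $s$ in some interval. Put $y_{\alpha0}=1/b_\alpha$ and $y_{\alpha j}=(1+\delta_{\alpha j})/b_\alpha$. For those $s$ we obtain
\begin{equation}\label{eq:line}
\Big(\log\frac{s+y_{\alpha j}}{s+y_{\alpha0}}\Big)_{\alpha,j}\in L^r .
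\end{equation}

\emph{Step 3: a graph.} Let $Y$ be the set of distinct values among the $y_{\alpha j}$, $0\le j\le r$. Form a directed multigraph on $Y$ with an edge $(\alpha,j)$ of color $j$ from $y_{\alpha0}$ to $y_{\alpha j}$, for $1\le j\le r$. It has no loops, since $\delta_{\alpha j}\neq0$. For $\varphi:Y\to\R$, let $(\partial\varphi)_{\alpha j}=\varphi(y_{\alpha j})-\varphi(y_{\alpha0})$.

Differentiating (\ref{eq:line}) shows that $\partial\varphi\in L^r$ for the functions $\varphi(y)=1/(s+y)$. These functions span $\R^Y$, so the image of $\partial$ lies in $L^r$. That image is a rational subspace, and it contains $v=\partial\log|\cdot|$. By the choice of $x$,
\begin{equation}\label{eq:image}
\partial\,\R^Y=L^r .
\end{equation}

Take a minimal dependent set $\mathcal{C}\subseteq\cS$. A set of coordinates is minimally dependent on $\partial\,\R^Y$ exactly when its edges form a cycle, ignoring directions. By (\ref{eq:image}), the edges $(\alpha,1)$ with $\alpha\in\mathcal{C}$ form a cycle, and so do the edges $(\alpha,2)$. Both cycles pass through every vertex $y_{\alpha0}$ with $\alpha\in\mathcal{C}$.

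Suppose that two of these vertices are distinct, and choose $\varphi$ with different values at them. Since $L^r$ is a product, (\ref{eq:image}) provides $\varphi'$ such that $\partial\varphi'$ equals $\partial\varphi$ on color 1 and vanishes on color 2. The first cycle shows that $\varphi'$ differs at the two vertices, and the second shows that it does not. This is impossible.

All edges of the first cycle therefore start at one vertex. The cycle then consists of two edges $(\alpha,1)$ and $(\alpha',1)$ with the same tail and the same head. By (\ref{eq:image}), the forms $\alpha$ and $\alpha'$ are equal, which contradicts their distinctness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}(ii)}

In both cases, $\langle Z\rangle$ consists of all integer vectors in the rational span of $Z$. Let $G=\{\xi\in\R^n:a_\omega^\top\xi=0\text{ for all }\omega\in Z\}$, identified with $\R^k$ through a rational basis. Let $\alpha_\omega$ be the restriction of $a_\omega$ to $G$. Then $\alpha_\omega=0$ exactly on $\bar Z$, and the classes of step 3 are the sets on which $\alpha_\omega$ is constant.

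Let $\cA$ be the set of forms of the cells in $\Omega\setminus Z$, and let $m_\alpha$ be the number of records in the class of $\alpha$. Since the algorithm has stopped, $m_\alpha\le r-1$, and $\psi(S)\ge\psi(Z)$ whenever $Z\subseteq S\subseteq\Omega$. The latter gives $m(\cS)\le r\rank\cS$ for all $\cS\subseteq\cA$. In particular the forms are nonzero, and Lemma~\ref{lem:key} applies.

We first choose the trends. Take linearly independent $h_1,\ldots,h_r\in\V$ and write $h=(h_1,\ldots,h_r)^\top$. For each $i\le r-1$, the analytic function
\[
(\tau_1,\ldots,\tau_{r-1})\mapsto\det\{h(\tau_1),\ldots,h(\tau_{r-1}),\dot h(\tau_i)\}
\]
is not identically zero. Indeed, $h(\tau_i)$ and its derivative $\dot h(\tau_i)$ are independent for some $\tau_i$, and other values of $h$ complete them to a basis. Choose points of $\T$ at which all these determinants are nonzero. After an invertible linear change of $h$, we may assume that $\one^\top h(\tau_i)=0$ for all $i$, and these zeros are simple. Consequently, for every $c\in\R^r$ with direction close to $[\one]$, the function $c^\top h$ has $r-1$ zeros in $\T$ at which the values of $h$ form a basis of $c^\perp$.

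Choose $\xi\in G$ with $\alpha_\omega(\xi)\ne0$ for all $\omega\notin\bar Z$. At $(\xi,\ldots,\xi)$, every $\delta_\alpha$ is a nonzero multiple of $\one$. Choose a nearby point $x^0\in G^r$ that satisfies the conclusion of Lemma~\ref{lem:key}. Then each function $\delta_\alpha(x^0)^\top h$ has $r-1$ zeros as above, and $\alpha_\omega(x_1^0)\ne0$ for all $\omega\notin\bar Z$.

For $x\in G^r$, consider the parameter $\theta'$ with $h_j'=h_j$ and $p_j'=p_j\odot\exp(x_j)$. It agrees with $\theta$ on $Z$. By (\ref{eq:diff}), it is a competitor if and only if, for each record outside $Z$,
\begin{equation}\label{eq:system}
\sum_{j=1}^rp_j^{a_{\omega(e)}}h_j(t_e)\big[\exp\{\alpha_{\omega(e)}(x_j)\}-1\big]=0 .
\end{equation}

Set every $p_j=\one$ and $x=x^0$. A record in the class of $\alpha$ satisfies (\ref{eq:system}) when $t_e$ is one of the $r-1$ zeros of $\delta_\alpha^\top h$. Its gradient in $x$ is then $\alpha\otimes\{h(t_e)\odot(\one+\delta_\alpha)\}$, and these $r-1$ possible gradients span $W_\alpha(x^0)$. By Lemma~\ref{lem:key} and (T1), we can assign such zeros to all records outside $Z$ so that their gradients are linearly independent. The records in $Z$ receive arbitrary times.

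By the implicit function theorem, (\ref{eq:system}) has a solution $x$ near $x^0$ for all $(\theta,t)$ in a neighborhood of this point. The resulting competitor has positive factors. Shrinking the neighborhood keeps the trends independent and keeps $\alpha_\omega(x_1)\neq0$ for all $\omega\notin\bar Z$. By (\ref{eq:diff}), the competitor changes the trajectory of every such cell. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from four-colorability of a graph, which is NP-complete (Garey and Johnson, 1979).

Give each mode two subjects $0$ and $0'$, and record each of the eight cells of $\{0,0'\}^3$ twice. A \emph{variable} $u$ consists of a subject $u$ in each mode and a subject $\bar u$ in modes 2 and 3. It comes with the twice-recorded cells
\[
(u,0,\bar u),\qquad(0,u,\bar u),\qquad(u,\bar u,0),\qquad(0,\bar u,u).
\]
Introduce a variable $s$, a variable $v$ for each vertex, and variables $x_g,y_g,k_g$ for each edge $g=vv'$. Record twice the cells
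\[
(s,s,0),\qquad(v,v,0),\qquad(v,v',k_g),\qquad(x_g,x_g,y_g),
\]
and record once the cells $(y_g,s,0)$ and $(y_g,s,k_g)$. We claim that the cell $(s,0,0)$ is identified if and only if the graph is not four-colorable.

The first eight cells have $\rho=\nu=4$ and $\psi=-8$. Since $R_0=N$, we have $\Delta>0$. Two records almost surely determine a trajectory because $M=2$. By Lemmas \ref{lem:fiber} and \ref{lem:full}(b), it suffices to consider competitors of the form (\ref{eq:normal}), with $S$ the set of twice-recorded cells. Rescaling the three modes, we may take $z_j=1$ at the three subjects $0$.

The cells of a variable $u$ force $(z_1,z_2)$ to take a common value $\zeta_u$ at its three subjects $u$, and the reciprocal value at its subjects $\bar u$. Here $\zeta_u$ is any vector with two nonzero entries. The other twice-recorded cells say exactly that
\[
\zeta_s,\ \zeta_v\in\{\pm1\}^2,\qquad\epsilon_g:=\zeta_{k_g}=\zeta_v\odot\zeta_{v'},\qquad\zeta_{y_g}=\zeta_{x_g}^{-2}.
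\]
Thus $\zeta_{y_g}$ is an arbitrary positive vector, and the $\zeta_v$ assign one of four colors to each vertex. With $X_g=\zeta_{y_g}\odot\zeta_s$, the two single records of $g$ read
\begin{equation}\label{eq:edge}
c_g^\top(X_g-\one)=0,\qquad (c_g')^\top(\epsilon_g\odot X_g-\one)=0,
\end{equation}
where $c_g$ and $c_g'$ are the corresponding vectors $(p_j^{a_{\omega(e)}}h_j(t_e))_{j=1,2}$. The trajectory of $(s,0,0)$ is unchanged exactly when $\zeta_s=\one$.

Suppose that the graph is not four-colorable. Every competitor then has $\epsilon_g=\one$ for some edge. Almost surely $c_g$ and $c_g'$ are independent, so $X_g=\one$. Since $\zeta_{y_g}$ is positive, $\zeta_s=\one$.

Conversely, let the $\zeta_v$ be a proper coloring. Put $\zeta_s=-\one$ and $X_g=(-2,-3)$ for every edge. Choose $c_g$ and $c_g'$ with nonzero entries that satisfy (\ref{eq:edge}). They can be realized for all edges at once, by adjusting the factors of $y_g$ in mode 1 and of $k_g$ in mode 3.

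The Jacobian of (\ref{eq:edge}) in $X_g$ has rows $c_g$ and $\epsilon_g\odot c_g'$. These are orthogonal to $X_g-\one=(-3,-4)$ and to $X_g-\epsilon_g$, respectively. The latter vector is $(-1,-4)$, $(-3,-2)$ or $(-1,-2)$, so the Jacobian is nonsingular. Solutions with negative $X_g$ therefore persist on an open set of pairs $(\theta,t)$, and the cell is not identified. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:graph}.} Suppose that $S\subseteq\Omega$ divides the subjects into $k\ge2$ components. At least $2r$ edges leave each component, so $m(\Omega\setminus S)\ge rk$. Hence $\psi(S)-\psi(\Omega)\ge rk-r(k-1)>0$. Every minimizer of $\psi$ is therefore connected and spanning, and $\Omega$ is a minimizer. Thus $R_1=r(n+M-2)$ and $\Delta>0$, and the first update already gives $\bar Z=\I$. \qed

\medskip
\noindent\emph{Corollary~\ref{cor:interval}.} Let $y$ denote the data. Take the convex hull of the values $f_\omega(\theta')(t^*)$ over all $\theta'$ for which $\sigma^{-2}\|\Sigma^{-1/2}\{y-F_t(\theta')\}\|^2$ is at most the $1-\eta$ quantile of $\chi^2_N$. This interval is valid, and all such $\theta'$ satisfy $\|F_t(\theta')-F_t(\theta)\|=O_p(\sigma)$ uniformly.

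Suppose that $\omega$ is identified, and fix a typical $t$. The image of $F_t$ is semialgebraic, of dimension $R$ say. The points of the image over which $f_\omega$ is not unique have a null preimage. They contain no relatively open subset of the image, and so form a set of dimension less than $R$. By stratification, outside a closed set of dimension less than $R$, the image is locally a $C^1$ manifold on which $f_\omega$ is a $C^1$ function. That closed set has a null preimage. Hence $f_\omega$ is a Lipschitz function of $F_t$ near $F_t(\theta)$ for almost all $\theta$, which proves (i).

For (ii), let a competitor have a different trajectory. By analyticity, the two trajectories differ at every $t^*$ outside a discrete set. The data have the same law under both parameters, so a valid interval contains both values with probability at least $1-2\eta$. \qed

\medskip
\noindent\emph{Corollary~\ref{cor:group}.} Regard the subgroup term as component $r+1$. Multiplying all $r+1$ factors entrywise by a vector $z$ with nonzero entries multiplies each $f_\omega$ by $z^{a_\omega}$, and maps competitors to competitors. The null set on which Theorem~\ref{thm:global}(i) fails is invariant under this action. Its sections at values of $p_{r+1}$ with nonzero entries are thus linear images of one another. By Fubini's theorem, all of them are null.

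It follows that the $r+1$ terms are determined on $\bar Z$ up to order. Almost surely, only the subgroup term takes equal values on two distinct cells with the same labels. It is therefore determined on $\bar Z$, and it depends on a cell only through its labels. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ashraphijuo, M. and Wang, X. (2017). Fundamental conditions for low-CP-rank tensor completion. \emph{Journal of Machine Learning Research}, 18.
\item Ballico, E., Bernardi, A., Catalisano, M. V. and Chiantini, L. (2013). Grassmann secants, identifiability, and linear systems of tensors. \emph{Linear Algebra and its Applications}, 438.
\item Bernstein, D. I. (2017). Completion of tree metrics and rank 2 matrices. \emph{Linear Algebra and its Applications}, 533.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
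\item Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Transactions of the American Mathematical Society}, 354.
\item Connelly, R., Jord\'an, T. and Whiteley, W. (2013). Generic global rigidity of body--bar frameworks. \emph{Journal of Combinatorial Theory, Series B}, 103.
\item Cruickshank, J., Mohammadi, F., Nixon, A. and Tanigawa, S. (2023). Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.
\item Esterov, A. and Gusev, G. (2015). Systems of equations with a single solution. \emph{Journal of Symbolic Computation}, 68.
\item Furukawa, K. and Ito, A. (2021). A combinatorial description of dual defects of toric varieties. \emph{Communications in Contemporary Mathematics}, 23.
\item Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.
\item Gesmundo, F., Grosdos, A. and Uschmajew, A. (2025). Identifiability through special linear measurements. arXiv:2505.24328.
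\item Gomez-Leos, A. and L\'opez, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
\item Hamaguchi, H. and Tanigawa, S. (2024). Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.
\item Kahle, T., Kubjas, K., Kummer, M. and Rosen, Z. (2017). The geometry of rank-one tensor completion. \emph{SIAM Journal on Applied Algebra and Geometry}, 1.
\item Kanatsoulis, C. I., Fu, X., Sidiropoulos, N. D. and Ak\c{c}akaya, M. (2020). Tensor completion from regular sub-Nyquist samples. \emph{IEEE Transactions on Signal Processing}, 68.
\item Kir\'aly, F. J., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. \emph{Journal of Machine Learning Research}, 16.
\item Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18.
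\item Oxley, J. (2011). \emph{Matroid Theory}, 2nd edition. Oxford University Press.
\item Rado, R. (1942). A theorem on independence relations. \emph{Quarterly Journal of Mathematics}, 13.
\item Ranestad, K., Seigal, A. and Wang, K. (2024). A real generalized trisecant trichotomy. arXiv:2409.01356.
\item Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80.
\item Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12.
\item S{\o}rensen, M. and De Lathauwer, L. (2019). Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. \emph{SIAM Journal on Matrix Analysis and Applications}, 40.
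\item Tay, T.-S. (1984). Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space. \emph{Journal of Combinatorial Theory, Series B}, 36.
\item Zhang, Y., Bi, X., Tang, N. and Qu, A. (2020). Dynamic tensor recommender systems. arXiv:2003.05568.
\end{list}

\end{document}
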